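# On Exact Feature Rejection by Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott and Nowak showed that a dyadic decision tree with a square-root penalty converges at a rate set by the number of relevant features. We ask whether the tree actually leaves the other features out. It does, once the logarithmic terms in its penalty are multiplied by a sufficiently large absolute constant. Take any $n$ labeled points and append any number of noise features with exchangeable rows. With probability at least $1-1/n$, no optimal tree splits on a noise feature at any depth. The result extends to locally irrelevant features and to a class of weakly dependent ones. Two examples show why the form of the penalty matters. With polynomially many noise features, a penalty proportional to tree size can fail, under every tuning, to combine rejection with a near-optimal rate. On a suitably designed data set, a square-root penalty that grows too slowly with depth accepts even a single noise feature.

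## 1 Introduction

Feature rejection is one of the three adaptive properties that Scott and Nowak [1, 2] establish for dyadic decision trees. Their theorem concerns risk. It does not say which features the fitted tree uses, and a tree with nearly optimal risk can contain many splits on pure noise. This matters to anyone who reads the tree as a description of the data.

This paper studies the splits themselves. We use the criterion of [1] with its logarithmic terms enlarged by an absolute constant, and prove three properties.

**Exact Rejection:** With probability at least $1-1/n$, the optimal trees are those that would be found if the search were confined to the relevant features. The relevant features and the labels are arbitrary. The other features must be exchangeable noise, or satisfy a weak dependence condition.

**Local Rejection:** For iid data, with the same probability, no node splits on a feature that is independent of the label and of the other features within that node's cell.

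**Selection at No Cost in Rate:** The same classifier retains the near-minimax rate for box-counting boundaries in three or more relevant dimensions. Suppose the relevant features and label have a fixed law, and each relevant feature is needed to reach the Bayes risk. Then the classifier recovers the relevant set among $d$ features whenever $\log d=o(n)$.

The difficulty lies in lopsided splits. Suppose a noise feature diverts a small fraction $\epsilon$ of a node's data. Concavity of the square root charges each leaf of the larger branch an amount proportional to $\epsilon$. The split also perturbs that leaf's error count by an amount proportional to $\sqrt\epsilon$, which the tree can exploit. What closes this gap is that the penalty of [1] grows with depth, and the split pushes every leaf down one level.

### 1.1 Notation

The data are $(x_i,y_i)\in[0,1]^d\times\{0,1\}$, $i=1,\dots,n$, with $n,d\ge2$. For $S\subseteq\{1,\dots,d\}$, the vector $x^S$ collects the coordinates in $S$. When the data are iid, $R(T)$ is the error probability of a classifier $T$ and $R^*$ is the Bayes risk. Logarithms are natural, and $a=\log(4d)$. The letter $C$ denotes an absolute constant that may change between lines.

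### 1.2 Feature Selection by Trees

Spatially decomposed penalties originate with Mansour and McAllester [3]. Scott and Nowak [1, 2], Blanchard et al. [4], and recently Xu, Ghosh and Tan [5] give risk guarantees for globally optimized trees.

Guarantees on the selected features have required more structure. Scornet, Biau and Vert [6] show, for additive regression with uniform features, that any fixed number of initial CART splits asymptotically use informative features. Klusowski and Tian [7] analyze screening by stumps, which relies on marginal signal. Conditional inference trees [8] test marginal association at each node, and so can miss pure interactions. Selection consistency for Bayesian forests [9] and for other nonparametric methods [10] is proved under smoothness and signal-strength conditions.

We know of no earlier result excluding all false splits of a globally optimized tree without assumptions on the signal. Our proof combines standard chaining with the replacement of a node by one of its branches, an operation familiar as subtree raising in C4.5 [11].

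## 2 Dyadic Decision Trees

A *dyadic decision tree* (DDT) recursively halves a cell along a freely chosen coordinate and gives each leaf a label. The depth $j(A)$ of a cell $A$ is the number of halvings needed to reach it from $[0,1]^d$. As in [1], we fix a power of two $M\ge2$ and allow no side shorter than $1/M$. An *$S$-tree* splits only on coordinates in $S$. An *$S$-cell* is a cell reached from $[0,1]^d$ by such splits.

Let $N_A$ be the number of data points in $A$. For $\lambda\ge1$ define

$$
L_j=\lambda(ja+\log 2n),\qquad \phi_j(N)=\sqrt{8L_j\max(N,L_j)},
$$

$$
\operatorname{cost}(T)=\#\{\text{training errors of }T\}+\sum_{\text{leaves }A}\phi_{j(A)}(N_A). \tag{1}
$$

A tree is *optimal* if it minimizes (1), and $\widehat T$ denotes any optimal tree. The cost of a subtree is defined by the same formula, with depths still measured from $[0,1]^d$.

For $\lambda=1$, (1) is $n$ times the criterion of [1], except that [1] has $\log n$ in place of $\log 2n$ inside the maximum. In general our penalty lies between $1$ and $2\lambda$ times theirs. It is additive over leaves, so the dynamic program of [4] applies. That algorithm is exponential in $d$, and we make no new computational claim.

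The following properties are immediate, for real $N,N'\ge0$, $w\in[0,1]$, $j\ge1$ and $h\ge0$:

$$
\begin{aligned}
|\phi_j(N)-\phi_j(N')|&\le\sqrt2\,|N-N'|, &\qquad \phi_j(wN)&\ge\sqrt w\,\phi_j(N),\\
\phi_{j-1}(N)&\le\Big(1-\frac{\lambda a}{2L_j}\Big)\phi_j(N), & \phi_{j+h}(N)&\le(1+h)\,\phi_j(N).
\end{aligned}\tag{2}
$$

To measure how easily $S$-trees can imitate a function $g$, put

$$
\|g\|_S=\min\Big\{\sum_W|c_W|\,(1+j(W))^2:\ g=\sum_W c_W1_W\Big\},
$$

where $W$ ranges over $S$-cells. The value is infinite if no such expansion exists.

## 3 Deviation Bounds for Trees

The error bound of [1] charges each leaf for its whole path from the root. That is too much for our purpose. We need a bound that charges only $a$ per leaf and pays for the confidence level once.

Consider random vectors $\xi\in\mathbb R^N$ such that

$$
\mathbb E\,e^{\langle f,\xi\rangle}\le e^{\epsilon\|f\|_2^2}\qquad\text{whenever }\|f\|_\infty\le1. \tag{3}
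$$

**Theorem 1.** *Fix $N$ points in a cell $A$, let $\xi$ satisfy (3), and write $\xi(B)=\sum_{x_i\in B}\xi_i$. For $\tau\ge1$, with probability at least $1-e^{-\tau}$, every DDT $T$ rooted at $A$ satisfies*

$$
\sum_{\text{leaves }B}|\xi(B)|\le C\Big(\sum_{\text{leaves }B}\big(\sqrt{\epsilon aN_B}+a\big)+\sqrt{\epsilon N\tau}+\tau\Big).
$$

*Proof.* If $\epsilon=0$ then $\xi=0$, so assume $\epsilon>0$. The left side equals $\langle f,\xi\rangle$ for some $f$ that takes a constant value $\pm1$ on each leaf.

For each split $v$, let $n_v$ be the number of points in its lighter child, breaking ties in a fixed way. For $p\le q$ we have $\sqrt p+\sqrt q-\sqrt{p+q}\ge\sqrt p/2$. Summing over splits gives

$$
\sum_v\sqrt{n_v}\le2\sum_B\sqrt{N_B}. \tag{4}
$$

*Step 1: a small family of approximations.* We would like to discard the splits with small $n_v$. However, they determine the positions of later dyadic splits, so we recover those positions from the data.

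Fix $m>0$, a cell $B$ and a coordinate $k$. Call a dyadic subinterval $I$ of the $k$th side of $B$ *balanced* if both halves of $B\cap\{x^k\in I\}$ contain at least $m$ points. The smallest dyadic interval containing two disjoint balanced intervals is balanced. So if any balanced interval exists, there is a largest one, and it contains all the others.

An *$m$-program* on $B$ is defined recursively. It is either a constant in $\{-1,0,1\}$, or it names a coordinate $k$ having a balanced interval. In the second case it is zero outside the largest such interval and is given by $m$-programs on the two halves. This counts as one split. There are at most $3(12d)^K$ programs on $B$ with $K$ splits.

Let $T'$ be the subtree of $T$ at a node $A'$. Call a point of $A'$ *regular* if, in descending $T'$, it never enters the lighter child of a split with $n_v<m$. We claim that on every cell $B\supseteq A'$ some $m$-program agrees with $f$ at the regular points and has at most

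$$
\#\{v\in T':n_v\ge m\}+\frac{N_B-\#\{\text{regular points}\}}{m}
$$

splits. Use induction on the size of $T'$, and then on $j(A')-j(B)$.

- If $T'$ is a leaf, use a constant.
- If its first split has $n_v<m$, pass to the heavier child and keep $B$.
- Otherwise, the side of $A'$ being split is balanced in $B$. If it is the largest balanced interval, split and recurse on both children.
- If it is not the largest, split at the largest one. One half contains $A'$, and we recurse there. Put $0$ on the other half. Its $m$ or more points pay for the extra split.

This proves the claim. Taking $T'=T$ gives a program with at most

$$
k(m)=\sum_v\min(1,n_v/m)
$$

splits. It agrees with $f$ outside a set of at most $m\,k(m)$ points, and this set increases with $m$.

*Step 2: chaining.* Let $J\ge1$ be the least integer with $2^J\ge\sqrt{\epsilon N/\tau}$, and put $m_t=4^ta/\epsilon$. Let $\mathcal F_0$ consist of the DDTs rooted at $A$ with leaf values $\pm1$. For $0<t<J$ let $\mathcal F_t$ consist of the $m_t$-programs on $A$, and let $\mathcal F_J=\{0\}$. Writing $K(h)$ for the number of splits of $h$, we have $\sum_{h\in\mathcal F_t}e^{-3aK(h)}\le4$.

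Apply (3) to $2^{-t}(h-h')$, then use Markov's inequality and a union bound. With probability at least $1-e^{-\tau}$, for all $1\le t\le J$, $h\in\mathcal F_{t-1}$ and $h'\in\mathcal F_t$,

$$
\langle h-h',\xi\rangle\le2^{-t}\epsilon\|h-h'\|_2^2+2^t\big[3aK(h)+3aK(h')+\tau+4+J-t\big].
$$

Take $f_0=f$ and $f_J=0$, and let $f_t$ be the approximation from Step 1 with $m=m_t$. Then $\|f_{t-1}-f_t\|_2^2$ is at most $4m_tk(m_t)$ for $t<J$, and at most $N$ for $t=J$. Summing over $t$,

$$
\langle f,\xi\rangle\le CaK(f)+Ca\sum_{t\ge1}2^tk(m_t)+2^{-J}\epsilon N+C2^J\tau .
$$

The last two terms are at most $C(\sqrt{\epsilon N\tau}+\tau)$. Since $\sum_{t\ge1}2^t\min(1,\rho4^{-t})\le4\sqrt\rho$ for $\rho\ge0$, the second term is at most $C\sum_v\sqrt{\epsilon an_v}$. Now use (4). ∎

Theorem 1 leads to a comparison that rules out one irrelevant split.

**Theorem 2.** *There is an absolute constant $\lambda_0\ge1$ such that the following holds for $\lambda\ge\lambda_0$. Let $A$ be a cell of depth $j$ containing $N$ points whose labels and $S$-coordinates are fixed. Split $A$ on a coordinate outside $S$, and let $Z_i$ indicate that point $i$ falls in a designated half. Suppose $\xi_i=Z_i-r(x_i^S)$ satisfies (3), where*

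$$
r=\epsilon(1+g),\qquad 0\le\epsilon\le\tfrac12,\qquad \|g\|_S\le\tfrac1{10}.
$$

*Then, except with probability $(4d)^{-j-1}/(2n)$, every tree rooted at $A$ that begins with this split and continues only on $S$ costs strictly more than some $S$-tree rooted at $A$.*

*Proof.* Put $\tau=L_{j+1}/\lambda\ge a$, so that $e^{-\tau}$ is the stated probability. Let $T$ be such a tree, with branch $T_1$ on the designated half and $T_0$ on the other.

Each branch splits only on $S$, so it can be applied to all $N$ points. For a leaf $B$ of either branch, let $N_B$ now count all the points routed to $B$ in this way. Write $\phi_B$ and $L_B$ for $\phi_{j(B)}$ and $L_{j(B)}$, using the depth of $B$ in $T$. Put

$$
\Phi_t=\sum_{B\in T_t}\phi_B(N_B),\qquad
Q=\sum_{B\in T_0}\big(\sqrt{\epsilon aN_B}+a\big)+\sum_{B\in T_1}\big(\sqrt{\epsilon\tau N_B}+\tau\big).
$$

Let $\Phi_0^-$ be $\Phi_0$ with every depth lowered by one.

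*Step 1: remove the randomness.* Give point $i$ weight $r(x_i^S)$ in $T_1$ and weight $1-r(x_i^S)$ in $T_0$. Let $\bar E$ be the resulting weighted error count, and $\bar\Phi$ the penalty at the weighted leaf counts.

The vectors $\xi^y=(\xi_i1\{y_i=y\})_i$, $y=0,1$, both satisfy (3). Apply Theorem 1 to each, in the $S$-coordinates, with $\tau+\log2$ in place of $\tau$. In a leaf $B$, the actual point count and error count each differ from their weighted versions by at most $|\xi^0(B)|+|\xi^1(B)|$. Also $\sum_{B\in T_1}\sqrt{N_B}\ge\sqrt N$. By (2), with probability at least $1-e^{-\tau}$, simultaneously for all $T$,

$$
\operatorname{cost}(T)\ge\bar E+\bar\Phi-CQ. \tag{5}
$$

*Step 2: imitate the split.* Take an expansion $g=\sum c_W1_W$ attaining $\|g\|_S$. Let $\gamma_+$ and $\gamma_-$ be the sums of the positive and negative parts of its coefficients. Define a random $S$-tree $T'$ rooted at $A$ as follows.

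- With probability $1-\epsilon(1+\gamma_+)$, use $T_0$ everywhere.
- With probability $\epsilon(1-\gamma_-)$, use $T_1$ everywhere.
- With probability $\epsilon|c_W|$, use $T_1$ on $W$ and $T_0$ off $W$ if $c_W>0$, and the reverse if $c_W<0$.

A point $x$ is classified by $T_1$ with probability exactly $r(x^S)$. Hence $T'$ makes $\bar E$ errors on average.

In the third case, isolating $W\cap A$ takes at most $j(W)$ splits and produces at most $1+j(W)$ cells. A DDT restricted to a dyadic cell is again a DDT. Each leaf of $T_0$ or $T_1$ therefore yields at most $1+j(W)$ pieces, each at most $j(W)$ levels deeper. By (2), the penalty in this case is at most $(1+j(W))^2(\Phi_0+\Phi_1)$. Thus

$$
\mathbb E\operatorname{cost}(T')\le\bar E+(1-\epsilon)\Phi_0^-+\epsilon\Phi_1+0.1\,\epsilon(\Phi_0+\Phi_1). \tag{6}
$$

*Step 3: compare penalties.* We have $0.9\epsilon\le r\le1.1\epsilon$ and $\sqrt{1-1.1\epsilon}\ge1-0.66\epsilon$. By (2),

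$$
\bar\Phi\ge(1-0.66\epsilon)\Phi_0+\sqrt{0.9}\sum_{B\in T_1}\phi_B(\epsilon N_B),
\qquad
\epsilon\Phi_1\le\sqrt{1/2}\sum_{B\in T_1}\phi_B(\epsilon N_B).
$$

So $\bar E+\bar\Phi$ exceeds the right side of (6) by at least

$$
0.24\,\epsilon\Phi_0+\tfrac12(\Phi_0-\Phi_0^-)+\tfrac16\sum_{B\in T_1}\phi_B(\epsilon N_B).
$$

By (2) and the arithmetic-geometric mean inequality, a leaf of $T_0$ contributes at least

$$
0.24\Big(\epsilon+\frac{\lambda a}{L_B}\Big)\phi_B(N_B)\ \ge\ \frac{\sqrt\lambda}{5}\big(\sqrt{\epsilon aN_B}+a\big).
$$

This is where concavity and depth act together. Since $L_B\ge\lambda\tau$, a leaf of $T_1$ contributes at least $\frac{\sqrt\lambda}{5}(\sqrt{\epsilon\tau N_B}+\tau)$. Combining with (5),

$$
\operatorname{cost}(T)-\mathbb E\operatorname{cost}(T')\ge(\sqrt\lambda/5-C)\,Q .
$$

This is positive for $\lambda>25C^2$, so some realization of $T'$ is cheaper than $T$. ∎

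## 4 Models of Irrelevance

Fix $S$, and let $U_i$ collect the features of point $i$ outside $S$. In both conditions below, the pairs $(x_i^S,y_i)$ are fixed and arbitrary.

**A (noise features).** The rows $U_1,\dots,U_n$ are exchangeable.

Condition A covers iid rows with any law, including highly skewed or mutually dependent features. It also covers any fixed matrix whose rows are shuffled at random.

**B (weakly dependent features).** The $U_i$ are independent, with laws $P(\cdot\mid x_i^S)$. For every dyadic cell $D$ of the $U$-space and every midpoint split of it, one half $D'$ satisfies

$$
P(D'\mid x)=\epsilon\,(1+g(x))\,P(D\mid x)\qquad\text{for all }x,
$$

where $0\le\epsilon\le1/2$ and $\|g\|_S\le1/10$. Both $\epsilon$ and $g$ may depend on $D$ and on the split.

Condition B plays the part of the irrepresentable condition for the Lasso [12]. For example, let all features be binary, and let the $U^k$ be conditionally independent with log-odds $\alpha_k+\beta_k\cdot x^S$. Then B holds if $\max_k\|\beta_k\|_1\le1/50$, whatever the intercepts and the number of features. To check this, note that $\|\cdot\|_S$ is submultiplicative and that $g=(1-\epsilon)h/(1+\epsilon h)$ with $h=e^{\pm\beta_k\cdot x}-1$. Hence $\|g\|_S\le\|h\|_S\le e^{4/50}-1<1/10$.

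It would not be enough for $g$ to be uniformly small. Take one relevant feature, with $x_i^S=i/n$ and alternating labels. Let a binary $U_i$ equal $y_i$ with probability $(1+\delta)/2$, for any fixed $\delta\in(0,1)$. Every $S$-tree costs more than $n/2$, whereas one split on $U$ costs $(1-\delta)n/2+o_P(n)$. So the complexity of the dependence must be limited as well as its size.

## 5 Exact Rejection by Dyadic Decision Trees

Throughout this section $\lambda\ge\lambda_0$. The rejection results share one argument. We apply Theorem 2 to every cell and every irrelevant coordinate. There are at most $d(2d)^j$ such pairs at depth $j$, so the total failure probability is at most

$$
\sum_{j\ge0}\frac{d(2d)^j}{2n(4d)^{j+1}}\le\frac1n. \tag{7}
$$

Outside this event, a tree containing an irrelevant split can be improved at a deepest such split.

### 5.1 Irrelevant Features

**Theorem 3.** *Under A or B, with probability at least $1-1/n$, every optimal tree is an $S$-tree. The optimal trees are then exactly the minimizers of (1) among $S$-trees.*

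*Proof.* Fix a cell and a coordinate outside $S$, and condition on the set of indices of the $N$ points in the cell. Splitting an empty cell only adds cost, so assume $N\ge1$.

Under A, condition also on the sizes of the two halves. Designate the smaller half, of size $\epsilon N$. Its members form a uniformly random subset of that size. Exponential moments for sampling without replacement are at most those for sampling with replacement [13, Theorem 4]. Hence, for $\|f\|_\infty\le1$,

$$
\mathbb E\,e^{\sum f_iZ_i}\le\Big(\frac1N\sum_ie^{f_i}\Big)^{\epsilon N}\le\exp\Big(\epsilon\sum_i(f_i+f_i^2)\Big).
$$

This is (3) with $r\equiv\epsilon$.

Under B, the $Z_i$ are independent Bernoulli variables with means $r(x_i^S)\le1.1\epsilon$. Then (3) follows from $e^t-1-t\le0.72\,t^2$ for $|t|\le1$.

By (7), the conclusion of Theorem 2 holds for all cells and coordinates at once, with probability at least $1-1/n$. If a tree splits outside $S$, take a deepest node at which it does so. Both branches there are $S$-trees, so the subtree at that node can be replaced by a cheaper one. ∎

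The classifier is not told $S$ or its size. On the event of the theorem, the features outside $S$ affect the result only through the number $d$ in the penalty.

### 5.2 Locally Irrelevant Features

Let the data be iid copies of $(X,Y)$, with any law. For a cell $A$, let $\mathcal N(A)$ be the largest set of features that, given $X\in A$, is jointly independent of the remaining features and $Y$ together. It exists because sets with this property are closed under unions. If $A$ has probability zero, let $\mathcal N(A)$ contain all features.

**Theorem 4.** *With probability at least $1-1/n$, no node $A$ of an optimal tree splits on a feature in $\mathcal N(A)$.*

*Proof.* At a cell $A$, take $S$ to be the complement of $\mathcal N(A)$. Condition on which points lie in $A$, and on their labels and $S$-coordinates. For a split on a feature in $\mathcal N(A)$, the indicators of the less likely half are iid Bernoulli. So Theorem 2 applies with $g=0$, and (7) bounds the total failure probability.

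Cells are product sets, so $A'\subseteq A$ implies $\mathcal N(A')\supseteq\mathcal N(A)$. Below a deepest offending node $A$, the tree therefore uses no feature of $\mathcal N(A)$. Theorem 2 then gives a cheaper tree. ∎

### 5.3 Selection and Rates

Let the data be iid, with $S$ and the law of $(X^S,Y)$ fixed, and let $d$ vary with $n$. Assume that $U$ is independent of $(X^S,Y)$, or more generally that it is independent of $Y$ given $X^S$ and satisfies B. Write $s=|S|$.

**Theorem 5.**

*(i) Suppose that removing any one feature from $X^S$ increases the Bayes risk. If $\log d=o(n)$ and $M\to\infty$, then with probability tending to one the features used by $\widehat T$ are exactly those in $S$.*

*(ii) Suppose that $s\ge3$, that $M\ge n^{1/s}$, and that $(X^S,Y)$ satisfies conditions 0A and 1B of [1]. That is, $X^S$ has a bounded density, and the Bayes boundary meets $O(m^{s-1})$ dyadic cubes of side $1/m$. Then*

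$$
\mathbb E R(\widehat T)-R^*=O\Big(\Big(\frac{\log n\,\log d}{n}\Big)^{1/s}\Big).
$$

*Proof.* Theorem 1 of [1] states that, with probability at least $1-2/n$, the risk of every DDT is at most its penalized empirical risk. Our penalty is at least theirs, so on that event $R(\widehat T)\le\operatorname{cost}(\widehat T)/n$.

Let $T^\circ$ be a fixed tree with leaf probabilities $p_B$, and let $L$ be the largest $L_j$ among its leaves. Optimality and Jensen's inequality give

$$
\mathbb E R(\widehat T)\le R(T^\circ)+\sum_B\sqrt{\frac{8L}{n}\Big(p_B+\frac Ln\Big)}+\frac2n. \tag{8}
$$

For (i), fixed $S$-trees have risks arbitrarily close to $R^*$, and for each of them the sum in (8) tends to zero. So $R(\widehat T)\to R^*$ in probability. By Theorem 3, $\widehat T$ uses only features in $S$ with probability tending to one. A tree using a proper subset of $S$ has risk bounded away from $R^*$.

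For (ii) we use the oracle tree of [1]. Split cyclically through $S$, stopping at cells that miss the boundary or have side $1/m$. Its excess risk is $O(1/m)$. At scale $2^{-t}$ it has $O(2^{t(s-1)})$ leaves, each of probability $O(2^{-ts})$. For $m\le n^{1/s}$ we have $L=O(\log n\log d)$, and the sum in (8) is

$$
O\big(m^{s/2-1}\sqrt{L/n}+m^{s-1}L/n\big).
$$

Take $m$ of order $(n/(\log n\log d))^{1/s}$. If this is below one, the bound is trivial. ∎

For fixed $d$, part (ii) is the rate of [1]. Exact rejection therefore costs only a constant factor in that bound.

### 5.4 Arbitrary Thresholds

Under A, Theorem 3 also holds for axis-parallel trees with arbitrary thresholds. One takes $a=\log(4nd)$ and measures depth by path length.

To see this, condition on the unordered collection of rows $U_i$. This preserves exchangeability and leaves at most $nd$ distinct splits. Step 1 of Theorem 1 becomes simpler: replace each split with $n_v<m$ by its heavier branch. The resulting tree has at most $k(m)$ splits and agrees with $f$ at the regular points. Every count now has $nd$ in place of $d$, and the rest of the proof is unchanged, with $g=0$.

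## 6 Other Penalties

### 6.1 Penalizing Tree Size

The usual alternative to (1) is the cost-complexity criterion [4, 14],

$$
\#\{\text{training errors}\}+\alpha\cdot\#\{\text{leaves}\}. \tag{9}
$$

The next result holds for all $\alpha$ at once. It therefore covers cross-validation and every other way of choosing $\alpha$.

**Theorem 6.** *For each $s\ge3$ there are constants $c_s,C_s>0$ and a law of $(X^S,Y)$ satisfying 0A and 1B with the following property. Append at least $n^{C_s}$ independent uniform noise features, and let $M\ge n^{1/s}$. With probability tending to one, for every $\alpha>0$, every DDT minimizing (9) either splits on a noise feature or has excess risk at least $c_s(\log n/n)^{1/(2s)}$.*

When $d$ is polynomial in $n$, this lower bound is the square root of the rate in Theorem 5, up to logarithms.

*Proof.* With probability $1/2$, let $X^S$ be uniform on the lower cube $[0,\frac12]^s$, with $Y$ a fair coin. Otherwise let it be uniform on the upper cube $(\frac12,1]^s$, with $Y=1\{\sum_{k\in S}X^k>3s/4\}$.

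Put $\ell=\log n$, $\kappa=4s+2$ and $\rho=4\kappa$. Boxes in the $S$-coordinates cut out at most $n^{2s}$ nonempty subsets of the lower-cube sample. With probability tending to one, this sample has at least $n/4$ points, and each such subset, of size $N$, has two properties.

- **(a)** Its two label counts differ by at most $\sqrt{\kappa N\ell}$.
- **(b)** Some single split on a noise feature makes at most $\frac12\max(0,N-\rho\sqrt{N\ell})$ errors on it.

Property (a) follows from Hoeffding's inequality. For (b), use the standard bound

$$
P\big(\mathrm{Bin}(N,\tfrac12)=k\big)\ge\frac{e^{-(N-2k)^2/N}}{N+1}.
$$

Each noise feature thus succeeds with probability at least $n^{-4\rho^2}/(n+1)$, so $C_s=4\rho^2+2$ suffices. By (a) and the Cauchy–Schwarz inequality, an $S$-tree with $K$ leaves makes at least $\frac12(N-\sqrt{\kappa KN\ell})$ errors on such a subset.

Suppose now that an $S$-tree $T$ minimizes (9), and put $\alpha_0=\sqrt{n\ell}/2$.

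*Small $\alpha$.* Let $\alpha\le\alpha_0$. We show that $T$ is a single leaf. Otherwise, its first split isolates the lower-cube sample. Put $N_0=\max(\alpha^2/\ell,16\kappa\ell)$, which is at most $n/4$ for large $n$. Following heavier children from that node, we reach a node with $N\ge N_0$ points that is either a leaf or has $N<2N_0$. Write $u=\sqrt{N\ell}\ge\alpha$.

If $N\le\rho^2\ell$, then (b) supplies a perfect split of this node, costing $2\alpha$. Every $S$-subtree costs more. With three or more leaves this is clear. With two leaves it makes an error. With one leaf it makes at least $3N/8$ errors, and $\alpha\le u\le N/4$.

If $N>\rho^2\ell$, the split in (b) costs at most $N/2-(2\kappa-2)u$. A leaf costs at least $N/2-\sqrt\kappa\,u/2$. If the node is not a leaf, then $N<2N_0$ forces $N_0=\alpha^2/\ell$ and $u<2\alpha$. Its subtree then costs at least

$$
N/2-\max_K\big(\tfrac12\sqrt{\kappa K}\,u-\alpha K\big)\ge N/2-\kappa u/8.
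$$

In every case the noise split is strictly better, a contradiction.

*Large $\alpha$.* Let $\alpha>\alpha_0$, and let $m$ be a power of two of order $(n/\ell)^{1/(2s)}$. Consider the tree that gives the lower cube one leaf with its majority label, and resolves the upper boundary to scale $1/m$. It has $O(m^{s-1})$ leaves. With probability tending to one, it makes $O(n/m)$ errors in the upper cube. Comparing $T$ with this tree and dividing by $\alpha$, the number $K$ of leaves of $T$ satisfies

$$
K\le\sqrt{\kappa K}+O\big(n/(m\alpha_0)\big)+O(m^{s-1}).
$$

So $K=O(m^{s-1})$ in both ranges of $\alpha$.

*Approximation error.* Within the upper cube, consider the slab $|\sum_kx^k-3s/4|\le h$, which has volume of order $h$ for small $h$. Take a leaf labeled $1$ and intersect it with the cube. Let $v(t)$ be the volume of the part of this box where the coordinate sum exceeds its minimum by at most $t$. For some $t$, the misclassified volume is $v(t)$, and the volume inside the slab is at most $v(t+h)$.

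If $t\ge h$, scaling about the lowest corner gives $v(t+h)\le2^sv(t)$. Otherwise $v(t+h)\le(2h)^s$. Leaves labeled $0$ are symmetric. Summing over leaves,

$$
h=O\big(R(T)-R^*+Kh^s\big).
$$

Taking $h$ to be a small multiple of $1/m$ completes the proof. ∎

### 6.2 Weakening the Dependence on Depth

Theorem 1 contains no depth factor, so one might try to drop that factor from the penalty. Theorem 3 would then be false, even if the remaining term were made far larger than $\log n$.

**Theorem 7.** *Use (1) with $L_j=\theta j+b$, where $0\le\theta\le10^{-5}$ and $\log n\le b=o(\sqrt n)$, and let $M\ge n/\log n$. For $n=12\cdot2^t\to\infty$, there are fixed data sets with one feature such that, after one suitable iid noise feature is appended, every optimal tree splits on it with probability tending to one.*

*Proof.* Let $H$ be the power of two in $[1440b,2880b)$. Divide $[0,1]$ into $K=n/(12H)$ dyadic blocks. In each block place three groups of points:

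- $10H$ points at the center of the left half, with equally many of each label;
- $H$ points labeled $0$ at the center of the third quarter;
- $H$ points labeled $1$ at the center of the fourth quarter.

Let $\psi$ be the total penalty of these three cells. At their depths $L_j\le2b$, so $\psi\le3\sqrt{160bH}\le H$.

Consider a tree that uses only the given feature. In each block it makes $5H$ errors on the left half. If it separates the last two quarters, it pays at least $\psi$ for leaves inside the block. If it does not, it makes $H$ more errors. Its cost is therefore at least $K(5H+\psi)$.

Let the noise feature be Bernoulli with mean $1/(10H)$, and split on it first. Give the rare branch one leaf. In the common branch use the three cells of every block. Use majority labels throughout.

Suppose a block loses $p$ zeros and $q$ ones from its left half, and $z$ points from its right half. The total number of errors is at most

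$$
\sum_{\text{blocks}}\Big(5H-\max(p,q)+\tfrac12(p+q+z)\Big)=5HK-\tfrac12\sum_{\text{blocks}}\big(|p-q|-z\big).
$$

Here $\mathbb E|p-q|\ge P(p+q=1)\ge1/e$ and $\mathbb Ez=1/5$. The blocks are independent with bounded variances. So, with probability tending to one, this tree makes at most $5HK-0.08K$ errors.

The extra level raises the penalty of the common branch above $K\psi$ by at most $K\psi\theta/b\le0.03K$. The rare leaf has penalty $O_P(\sqrt{bK})=o_P(K)$, because $K/b\to\infty$. This tree is therefore cheaper than every tree that ignores the noise. ∎

## 7 Conclusion

With its logarithmic terms enlarged by an absolute constant, the penalty of Scott and Nowak rejects noise features exactly, on any data set and with any number of such features. Concavity and growth with depth both enter the proof. Theorems 6 and 7 show what can go wrong when the square root is replaced by a constant or the growth with depth is weakened.

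We have not optimized $\lambda_0$, and we do not know whether the original value $\lambda=1$ suffices. The example in Theorem 7 relies on exact ties, so it also leaves open whether the depth term is needed for iid data.
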